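\documentclass{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dtv}{d_{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bv}{\mathbf{v}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\title{A Short Proof of the Lower Bounds for Testing\\ Monotonicity and Log Concavity of Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

\subsection{Background}

How many samples does it take to check that an unknown distribution has a given shape? On a large domain, checking is often much cheaper than learning the distribution. Cheng, Kane and Zheng \cite{ckz} showed that for monotonicity and log-concavity this saving essentially disappears once the required accuracy is high enough.

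In this paper we give a short and self-contained proof of both of their main theorems. The hard instances come from the parity of a sequence of coin flips, and a single application of the Cauchy--Schwarz inequality shows that they are indistinguishable. The argument also improves the logarithmic factors.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and logarithms are to base $2$. The elements of a finite domain are called \emph{bins}, and $p_j$ is the mass of bin $j$ under $p$. Distances are measured by $\dtv(p,q)=\frac12\sum_j|p_j-q_j|$. An \emph{ensemble} $D$ is the law of a random distribution $p$, and $D^N$ is the law of $N$ samples drawn independently from a single $p\sim D$.

A \emph{property} $\mathcal P$ is a set of distributions. An \emph{$\eps$-tester} for $\mathcal P$ receives independent samples from $p$. With probability at least $2/3$, it must accept if $p\in\mathcal P$, and reject if $\dtv(p,q)\ge\eps$ for all $q\in\mathcal P$. All implied constants, including the threshold for $\eps$ to be sufficiently small, are absolute.

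\subsection{Our Results}

We use the same definitions as \cite{ckz}.

\begin{defn}
A distribution $p$ on $[n]^d$ is \emph{monotone} if $p_{\bj}\ge p_{\bj'}$ whenever $\bj_a<\bj'_a$ for every coordinate $a$.
\end{defn}

\begin{defn}
A distribution $p$ on $[n]$ is \emph{log-concave} if its support is an interval and $p_j^2\ge p_{j-1}p_{j+1}$ for $1<j<n$.
\end{defn}

We prove the following two bounds.

\begin{thm}\label{mono thm}
Let $\eps>0$ be sufficiently small, let $d\ge1$, and let $n$ be at least a sufficiently large multiple of $d\sqrt{\log(1/\eps)}$. Then every $\eps$-tester for monotonicity over $[n]^d$ uses at least
$$2^{-O(d)}d^{-d}\,\eps^{-2}\log^{-4}(1/\eps)\,\min\big(n,\ d\eps^{-1}\log^{-5/2}(1/\eps)\big)^d$$
samples.
\end{thm}

\begin{thm}\label{lc thm}
Let $\eps>0$ be sufficiently small, and let $n$ be at least a sufficiently large multiple of $\sqrt{\log(1/\eps)}$. Then every $\eps$-tester for log-concavity over $[n]$ uses
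$$\Omega\Big(\eps^{-2}\log^{-4}(1/\eps)\,\min\big(n,\ \eps^{-1/2}\log^{-5/4}(1/\eps)\big)\Big)$$
samples.
\end{thm}

These imply Theorems 4 and 5 of \cite{ckz}, which have the exponents $7$, $3$ and $3/2$ in place of $4$, $5/2$ and $5/4$, and have $\log(1/\eps)$ in place of its square root in the hypothesis on $n$. Our proof of Theorem \ref{mono thm} also applies, unchanged, to monotonicity in the non-strict coordinatewise order.

\subsection{Prior and Related Works}

Monotonicity testing of distributions goes back to \cite{bkr}. The tester of \cite{adk} for $[n]^d$ takes $O(n^{d/2}\eps^{-2}+(d\log n/\eps^2)^d\eps^{-2})$ samples, and the log-concavity tester of \cite{cds} takes $O(\sqrt n\,\eps^{-2})+\widetilde O(\eps^{-5/2})$. The results of \cite{ckz} show that in both cases some second term is needed.

The work closest to ours is \cite{ckz}, and we keep its plan. One takes a base distribution for which many of the defining inequalities are tight, and perturbs it independently in many places, using one of two laws with equal low-order moments. We also take from \cite{ckz} the division of $[n]^d$ into halved cubes, the matching between the two halves, and the idea of starting from a Gaussian-shaped base and lowering some bins to the geometric mean of their neighbors. In Gaussian models, moment matching had been used against inequality constraints by Juditsky and Nemirovski \cite{jn}, and later in \cite{bcg}.

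Bounding the distance between moment-matched mixtures by an orthogonal expansion is a standard idea. It is carried out with Hermite and Charlier polynomials for Gaussian and Poisson mixtures (see \cite{wy}), and with Kravchuk polynomials for binomial mixtures \cite[Lemma 3]{kwb}. See \cite{canonne} for an introduction to moment matching in distribution testing. Such a bound could replace the longest calculation in \cite{ckz}, after one Poissonizes or conditions on the sample counts. Our Lemma \ref{tv lem} is a form of the same idea that needs neither this preparation nor any special polynomials.

The fact that low-degree polynomials are uncorrelated with parity is folklore. Placing alternating weights on the perfect squares is a device known from \v{S}palek's dual polynomial for OR \cite{spalek}.

\subsection{Our Techniques}

We split the domain into blocks and attach a real parameter to each. The property holds if all parameters are non-negative and small, while each negative parameter contributes to the distance from the property. There are then three things to do.

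First, we need two laws for a parameter, with equal low-order moments, only one of which takes negative values. Let $Z$ be a centered binomial variable. Its low-order moments do not depend on its parity. However, $Z^2-1$ is never negative when $Z$ is odd, whereas its value at the most likely even integer is $-1$. This takes the place of the roots of Chebyshev polynomials in \cite{ckz}.

Second, we must show that samples do not reveal which law was used. The proof in \cite{ckz} conditions on the number of samples in each pair of bins, discards unlikely counts, and estimates a high derivative of the binomial likelihood through identities for Stirling numbers. We do not count samples at all. As a function of one parameter $y$, the likelihood ratio of the sample sequence is $\prod_t(1+y\,g(X_t))$ for a mean-zero function $g$. Multiplying out this product already gives orthogonal terms.

Third, we need base distributions. For monotonicity we use one that decays geometrically, which handles every dimension at once. For log-concavity we use one that is geometric on each block of three bins. Raising the two ends of such a block and lowering its middle violates log-concavity, whatever the amounts involved. So the distance to the property can be read off from signs, with no optimization over log-concave distributions.

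Section \ref{generic sec} carries out the first two steps. Sections \ref{mono sec} and \ref{lc sec} prove Theorems \ref{mono thm} and \ref{lc thm}.

\section{Generic Lower Bound Construction}\label{generic sec}

Throughout the paper we set
$$m=\lceil\log(1/\eps)\rceil,\qquad \delta=50\eps\sqrt m,\qquad A=\delta m^2=50\eps m^{5/2}.$$
We will match the moments of order less than $m$. A violation will have size $\delta$, and no perturbation will be larger than $A$. Since $\eps$ is small we have $A\le1/3$, and hence
\begin{equation}\label{ratio eqn}
\frac{1+A}{1-A}\le 2^{3A}.
\end{equation}
Indeed, the logarithm of the left side is convex on $[0,1/3]$, and equality holds at both endpoints.

\subsection{Construction of $D_{yes}$ and $D_{no}$}

\begin{defn}
Flip $2m$ fair coins, and let $Z$ be the number of heads minus $m$. Let $F_{yes}$ be the law of $\delta(Z^2-1)$ given that $Z$ is odd, and let $F_{no}$ be its law given that $Z$ is even.
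\end{defn}

\begin{lem}\label{F lem}
These laws have the following properties.
\begin{enumerate}
\item $F_{yes}$ is supported in $[0,A]$, and $F_{no}$ is supported in $[-A,A]$.
\item $F_{no}$ takes the value $-\delta$ with probability $\rho\ge1/\sqrt m$.
\item $F_{yes}$ and $F_{no}$ have the same $\ell$th moment for $0\le \ell<m$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim holds because $|Z|\le m$, and $Z^2\ge1$ for odd $Z$. The second is the standard estimate $2\binom{2m}{m}4^{-m}\ge1/\sqrt m$. For the third, $(Z^2-1)^\ell$ is a polynomial of degree less than $2m$ in the coins, so each of its monomials omits some coin. Turning that coin over exchanges the odd and even outcomes and preserves the monomial, which therefore has the same mean on both.
\end{proof}

We use these laws to perturb a base distribution.

\begin{defn}\label{D def}
Suppose that we are given:
\begin{itemize}
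\item A distribution $Q$ on a finite set $S$.
\item A partition of the support of $Q$ into blocks $S_1,\ldots,S_s$. We write $w_i=Q(S_i)$ and $w=\max_i w_i$.
\item Numbers $h_j\in[-1,1]$ with $\sum_{j\in S_i}Q_jh_j=0$ for each $i$.
\end{itemize}
For $x\in[-A,A]^s$, let $p^x$ be the distribution with
$$p^x_j=Q_j(1+x_ih_j)\qquad\text{for } j\in S_i,$$
and with no mass outside the blocks. The ensemble $D_{yes}$ is the law of $p^x$ when the $x_i$ are drawn independently from $F_{yes}$. The ensemble $D_{no}$ is defined in the same way from $F_{no}$.
\end{defn}

Both theorems will follow from the next statement.

\begin{prop}\label{main prop}
In the setting of Definition \ref{D def}, suppose that $w\le1/(40\sqrt m)$. Let $\mathcal P$ be a property of distributions on $S$ such that, for all $x\in[-A,A]^s$:
\begin{enumerate}[(a)]
\item If every $x_i$ is non-negative, then $p^x\in\mathcal P$.
\item If $x_i=-\delta$, then $\sum_{j\in S_i}|p^x_j-q_j|\ge\delta w_i/10$ for every $q\in\mathcal P$.
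\end{enumerate}
Then every $\eps$-tester for $\mathcal P$ uses $\Omega\big(1/(w\,s^{2/m}m^4\eps^2)\big)$ samples.
\end{prop}

\subsection{Comparison of $D_{yes}^N$ and $D_{no}^N$}

\begin{lem}\label{tv lem}
Let $\theta=eNwA^2/m$. If $\theta\le1/2$, then $\dtv(D_{yes}^N,D_{no}^N)\le s\sqrt{2\theta^m}$.
\end{lem}
\begin{proof}
Change the laws of $x_1,\ldots,x_s$ from $F_{yes}$ to $F_{no}$ one at a time. By the triangle inequality and the convexity of $\dtv$, it is enough to fix all coordinates other than $x_i$, and to show that changing the law of $x_i$ moves the law of the samples by a distance $\tau\le\sqrt{2\theta^m}$.

Let $r$ be the distribution $p^x$ with $x_i=0$. Let $g(j)=h_j$ for $j\in S_i$, and $g(j)=0$ otherwise. Then $p^x_j=r_j(1+x_ig(j))$ for all $j$. Below, $\E$ refers to independent samples $X_1,\ldots,X_N$ from $r$, so that $\E[g(X_t)]=0$ and $\E[g(X_t)^2]\le w$. Relative to their law, $N$ samples from $p^x$ have density
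$$\prod_{t=1}^N\big(1+x_ig(X_t)\big)=\sum_{T\subseteq[N]}x_i^{|T|}g_T,\qquad\text{where } g_T=\prod_{t\in T}g(X_t).$$
By independence, $\E[g_Tg_{T'}]=0$ for $T\ne T'$, and $\E[g_T^2]\le w^{|T|}$.

Let $\Delta_\ell$ be the difference between the $\ell$th moments of $F_{yes}$ and $F_{no}$. By Lemma \ref{F lem}, $\Delta_\ell=0$ for $\ell<m$, and $|\Delta_\ell|\le2A^\ell$ for all $\ell$. Averaging the density over $x_i$ gives $\tau=\frac12\E\big|\sum_T\Delta_{|T|}g_T\big|$. By Cauchy--Schwarz, orthogonality, and the bound $\binom N\ell\le(eN/\ell)^\ell$,
\[
\tau^2\le\frac14\sum_T\Delta_{|T|}^2\,\E[g_T^2]\le\sum_{\ell\ge m}\binom N\ell(wA^2)^\ell\le\sum_{\ell\ge m}\theta^\ell\le2\theta^m.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{main prop}}

\begin{proof}
Draw $p^x$ from $D_{no}$, and let $W$ be the sum of $w_i$ over the blocks with $x_i=-\delta$. Then $W$ has mean $\rho$ and variance at most $\rho\sum_iw_i^2\le\rho w$. By Chebyshev's inequality, $W\ge\rho/2$ except with probability at most $4w/\rho\le1/10$. When $W\ge\rho/2$, condition (b) shows that every $q\in\mathcal P$ satisfies
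$$\dtv(p^x,q)\ge\frac{\delta W}{20}\ge\frac{\delta}{40\sqrt m}>\eps.$$
Thus an $\eps$-tester with $N$ samples accepts $D_{no}^N$ with probability at most $1/3+1/10$. By (a), it accepts $D_{yes}^N$ with probability at least $2/3$. It follows that $\dtv(D_{yes}^N,D_{no}^N)>1/5$.

If $\theta\le s^{-2/m}/50$, then Lemma \ref{tv lem} would bound this distance by $\sqrt{2/50}=1/5$. Hence $\theta>s^{-2/m}/50$, that is,
\[
N>\frac{m}{50e\,w\,s^{2/m}A^2}=\frac{1}{50^3e\,w\,s^{2/m}m^4\eps^2}.\qedhere
\]
\end{proof}

\section{Monotonicity Testing}\label{mono sec}

\subsection{Construction}

Let
$$k=\left\lfloor\min\left(\frac n{2d},\frac1{3A}\right)\right\rfloor.$$
The hypotheses of Theorem \ref{mono thm} give $80\sqrt m\le k\le1/\eps\le2^m$. The blocks are the $s=k^d$ cubes
$$S_{\bi}=\{\bj:\ 2d(\bi_a-1)<\bj_a\le2d\,\bi_a\text{ for all }a\},\qquad\bi\in[k]^d,$$
which partition $[2dk]^d\subseteq[n]^d$. Let $Q$ be uniform within each cube, with cube masses
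$$w_{\bi}\ \propto\ 2^{-(\bi_1+\cdots+\bi_d)/k}.$$
These masses are within a factor $2^d$ of one another, so $w\le(2/k)^d\le1/(40\sqrt m)$. The \emph{first half} of $S_{\bi}$ consists of its bins with $\bj_1\le2d\,\bi_1-d$, and the other bins form its \emph{second half}. We set $h_{\bj}=1$ on first halves and $h_{\bj}=-1$ on second halves.

\begin{lem}\label{mono yes lem}
If $x\in[0,A]^s$, then $p=p^x$ is monotone.
\end{lem}
\begin{proof}
We show that $p_{\bj}\ge p_{\bj'}$ whenever $\bj\le\bj'$ coordinatewise. We may assume that $p_{\bj'}>0$. Then $\bj\in S_{\bi}$ and $\bj'\in S_{\bi'}$ for some $\bi\le\bi'$. If $\bi=\bi'$, the claim follows from $h_{\bj}\ge h_{\bj'}$ and $x_{\bi}\ge0$. Otherwise $Q_{\bj}\ge2^{1/k}Q_{\bj'}$, and \eqref{ratio eqn} gives
\[
\frac{p_{\bj}}{p_{\bj'}}\ge2^{1/k}\,\frac{1-A}{1+A}\ge2^{1/k-3A}\ge1.\qedhere
\]
\end{proof}

\begin{lem}\label{mono no lem}
If $x_{\bi}=-\delta$ and $q$ is a monotone distribution on $[n]^d$, then $\sum_{\bj\in S_{\bi}}|p^x_{\bj}-q_{\bj}|\ge\delta w_{\bi}/2$.
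\end{lem}
\begin{proof}
Let $\bv=(d,1,\ldots,1)$, and consider the pairs $(\bj,\bj+\bv)$ with both bins in $S_{\bi}$. Each goes from the first half to the second, so the pairs are disjoint. By Bernoulli's inequality, their number is
$$d(2d-1)^{d-1}=\frac{(2d)^d}{2}\left(1-\frac1{2d}\right)^{d-1}\ge\frac{(2d)^d}{4}.$$
For each pair, $p^x_{\bj+\bv}-p^x_{\bj}=2\delta w_{\bi}/(2d)^d$, whereas $q_{\bj+\bv}-q_{\bj}\le0$. So each pair contributes at least $2\delta w_{\bi}/(2d)^d$ to the sum.
\end{proof}

\subsection{Proof of Theorem \ref{mono thm}}

\begin{proof}
Lemmas \ref{mono yes lem} and \ref{mono no lem} give conditions (a) and (b) of Proposition \ref{main prop}. We have $w\le(2/k)^d$, and $s^{2/m}\le4^d$ because $k\le2^m$. A tester therefore needs
$$\Omega\big((k/8)^d\,m^{-4}\eps^{-2}\big)$$
samples. Since $k=\Omega\big(d^{-1}\min(n,\,d\eps^{-1}m^{-5/2})\big)$, this is the stated bound.
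\end{proof}

\section{Log Concavity Testing}\label{lc sec}

\subsection{Construction}

This time let
$$k=\left\lfloor\min\left(\frac n3,\frac1{\sqrt{18A}}\right)\right\rfloor.$$
The hypotheses of Theorem \ref{lc thm} again give $80\sqrt m\le k\le2^m$. The blocks are the $s=k$ triples $S_i=\{3i-2,3i-1,3i\}$, and we call $3i-1$ a \emph{middle} bin. For $j\in[3k]$, let
$$Q_j\ \propto\ 2^{-\phi(j)/(9k^2)},\qquad\text{where }\ 
\phi(j)=\begin{cases}j^2+1&\text{if $j$ is a middle bin,}\\ j^2&\text{otherwise.}\end{cases}$$
The second difference of $\phi$ is $0$ at middle bins and $3$ at the others. Thus, for $1<j<3k$,
\begin{equation}\label{Q eqn}
\frac{Q_j^2}{Q_{j-1}Q_{j+1}}=\begin{cases}1&\text{if $j$ is a middle bin,}\\ 2^{1/(3k^2)}&\text{otherwise.}\end{cases}
\end{equation}
Since $0\le\phi\le9k^2$, the masses $Q_1,\ldots,Q_{3k}$ are within a factor $2$ of one another. Hence $w\le2/k\le1/(40\sqrt m)$, and $Q_j\ge w_i/5$ for $j\in S_i$. We may therefore define $h_j\in[-1,1]$ by
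$$(Q_jh_j)_{j\in S_i}=\frac{w_i}{10}\,(-1,2,-1).$$

\begin{lem}\label{lc yes lem}
If $x\in[0,A]^s$, then $p=p^x$ is log-concave.
\end{lem}
\begin{proof}
The support of $p$ is $[3k]$, so we need only check $p_j^2\ge p_{j-1}p_{j+1}$ for $1<j<3k$. At a middle bin this follows from \eqref{Q eqn}, because $p_j\ge Q_j$ and $p_{j\pm1}\le Q_{j\pm1}$. At any other bin, \eqref{Q eqn} and \eqref{ratio eqn} give
\[
\frac{p_j^2}{p_{j-1}p_{j+1}}\ge2^{1/(3k^2)}\left(\frac{1-A}{1+A}\right)^2\ge2^{1/(3k^2)-6A}\ge1.\qedhere
\]
\end{proof}

\begin{lem}\label{lc no lem}
If $x_i=-\delta$ and $q$ is a log-concave distribution on $[n]$, then $\sum_{j\in S_i}|p^x_j-q_j|\ge\delta w_i/10$.
\end{lem}
\begin{proof}
The distribution $p^x$ lies below $Q$ at the middle bin $b=3i-1$ and above $Q$ at $b\pm1$, in each case by at least $\delta w_i/10$. If the sum were smaller than $\delta w_i/10$, we would have $q_b<Q_b$ and $q_{b\pm1}>Q_{b\pm1}$. Then
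$$q_b^2<Q_b^2=Q_{b-1}Q_{b+1}<q_{b-1}q_{b+1},$$
which contradicts the log-concavity of $q$.
\end{proof}

\subsection{Proof of Theorem \ref{lc thm}}

\begin{proof}
By Lemmas \ref{lc yes lem} and \ref{lc no lem}, Proposition \ref{main prop} applies, with $w\le2/k$ and $s^{2/m}\le4$. A tester therefore needs $\Omega(k\,m^{-4}\eps^{-2})$ samples. Since $k=\Omega\big(\min(n,\,\eps^{-1/2}m^{-5/4})\big)$, the theorem follows.
\end{proof}

\section{Conclusion}

The lower bounds of \cite{ckz} come down to two elementary facts: a polynomial of low degree cannot detect parity, and distinct products of independent mean-zero variables are orthogonal. Proposition \ref{main prop} combines them for blocks of any size and for any bounded mass-preserving perturbation within a block. To apply it to another property, one only has to choose a base distribution with light blocks and check two deterministic conditions. We have not tried to find the best powers of $\log(1/\eps)$.

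\end{document}
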